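# Asymptotically efficient prediction for LAN families and null recurrent Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onzon (2013) obtained an asymptotic lower bound $B(\theta)/T$ for the quadratic error of prediction in LAN families. It concerns predictors built from regular estimators, and it assumes an equivalence of risks which is checked under a mixing rate. We first show that the bound holds for every predictor, in the local minimax sense and at almost every parameter, with no mixing, ergodicity or equivalence assumption. We then treat Markov chains that are null recurrent with index $\alpha\in(0,1)$, where the parameter is estimated only at a rate close to $n^{\alpha/2}$. For these chains the bound becomes $\alpha B(\theta)/n$, with $B$ computed from the infinite invariant measure. Under further conditions an explicit predictor, which does not use $\alpha$, attains it. We apply the results to a renewal process with infinite mean.

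## 1. Introduction

### 1.1. Background

In statistical prediction one observes a path $X_{(T)}=(X_t,\,0\le t\le T)$ and infers a random quantity such as $r(X_T,\theta)=\mathrm E_\theta[X_{T+h}\mid X_T]$. Bosq and Onzon (2012) proposed to compare $T$ times the quadratic risk with

$$B(\theta)=\int_E \big(\mathrm J_\theta r(x,\theta)\big)\,I(\theta)^{-1}\big(\mathrm J_\theta r(x,\theta)\big)'\,d\mu_\theta(x),\tag{1.1}$$

where $\mu_\theta$ is the law of $X_T$ and $I(\theta)$ is the asymptotic Fisher information.

Onzon (2013) derived this bound for locally asymptotically normal (LAN) families. He applies the convolution theorem to regular estimators of $r(x,\theta)$ at a fixed $x$. To pass to the random point $X_T$, he assumes that the regression and prediction risks are equivalent, and he checks this for plug-in predictors under a rate of $\beta$-mixing type.

Two questions remain. Can a predictor beat (1.1) by exploiting the dependence between $X_T$ and the past? And what replaces (1.1) when the process has no stationary distribution?

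Several earlier works are close to these questions. Müller, Schick and Wefelmeyer (2006) estimate conditional expectations efficiently in stationary autoregressions, and Zhang (2005) gives information bounds for random targets with independent data. Han, Jana and Wu (2023) find minimax prediction rates for finite chains. Ing, Lin and Yu (2009) compute the risk of least squares forecasts under unit roots. Rissanen (1984) and, for nonstationary models, Ploberger and Phillips (2003) bound the loss accumulated over time in terms of the logarithm of the information.

For null recurrent processes the theory of estimation is well developed; see Höpfner, Jacod and Ladelli (1990), Karlsen and Tjøstheim (2001) and Höpfner and Kutoyants (2003). The information grows roughly like $n^\alpha$, so the accumulated bounds suggest that a factor $\alpha$ should appear in prediction. To our knowledge, no sharp bound on the risk at a single time has been proved in this setting.

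### 1.2. Notations

We write $\mathrm M_{q,d}$ for the real $q\times d$ matrices, $\mathrm M_d=\mathrm M_{d,d}$, $\|\cdot\|$ for the Euclidean and Frobenius norms, $v^{\times2}=vv'$, and $\mathrm J_\theta$ for the Jacobian. We use $\mu(F)=\int F\,d\mu$ and $\mathrm E[F;\Omega]=\mathrm E(F1_\Omega)$. The letters $C$ and $c$ denote positive constants that may change from line to line and may depend on the model and on $\theta$.

### 1.3. Model and problem

Let $(X_t,\,t\ge0)$ be a process in discrete or continuous time with values in a measurable space $E$. Its law $\mathrm P_\theta$ depends measurably on $\theta$, which lies in an open set $\Theta\subset\mathbb R^d$. The function $r:E\times\Theta\to\mathbb R^q$ is measurable, and differentiable in $\theta$. We put $G(x)=\mathrm J_\theta r(x,\theta)$ and always assume that $G\in L^2(\mu_\theta)$, where $\mu_\theta$ is specified below.

A *predictor* is any measurable function $\widehat Y_T$ of $X_{(T)}$ with values in $\mathbb R^q$. Its quadratic error of prediction (QEP) is

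$$R_T(\theta)=\mathrm E_\theta\big(\widehat Y_T-r(X_T,\theta)\big)^{\times2}.$$

Lower bounds are stated for an arbitrary fixed matrix $A\in\mathrm M_q$, in terms of

$$R^A_T(\theta)=\mathrm E_\theta\big\|A(\widehat Y_T-r(X_T,\theta))\big\|^2,\qquad B^A(\theta)=\operatorname{trace}\big(AB(\theta)A'\big).$$

This covers all the quadratic forms $y'R_T(\theta)y$. For a plug-in predictor $r(X_T,\widehat\theta_T)$, the quadratic error of estimation of the regression function (QER) is

$$\rho_T(\theta)=\int_E\mathrm E_\theta\big(r(x,\widehat\theta_T)-r(x,\theta)\big)^{\times2}d\mu_\theta(x).$$

### 1.4. Summary of the results

Section 2 contains the lower bounds. Theorem 2.1 assumes only LAN and a law of $X_T$ that does not depend on $T$. It shows that $B(\theta)/T$ bounds the risk of every predictor, in the local minimax sense at every $\theta$, and pointwise at almost every $\theta$.

Theorem 2.2 proves the same two statements for null recurrent chains of index $\alpha(\theta)$, with the bound $\alpha(\theta)B(\theta)/n$. Both $\mu_\theta$ and $I(\theta)$ then refer to the infinite invariant measure, whose normalization cancels in (1.1).

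Section 3 shows that the bounds are attained. Theorem 3.1 proves that the QEP and the QER of an efficient estimator are equivalent, without mixing. For null recurrent chains, Theorem 3.2 gives an explicit predictor such that

$$\lim_{n\to\infty}nR_n(\theta)=\alpha(\theta)B(\theta).$$

The loss is not truncated. As in Onzon's definition of efficiency, the convergence is pointwise in $\theta$. Theorem 3.2 uses a local condition on the return times, and Proposition 3.1 shows that without it the order $1/n$ may be out of reach for every predictor.

## 2. Asymptotic efficiency for prediction

### 2.1. LAN families and local bounds

Fix $\theta$. Let $\mathrm P^T_t$ be the law of $X_{(T)}$ under $\mathrm P_t$, and let $Z_T(t)$ be the density of its absolutely continuous part with respect to $\mathrm P_\theta^T$. For every function $F\ge0$ of $X_{(T)}$,

$$\mathrm E_tF\ge \mathrm E_\theta[Z_T(t)F].\tag{2.1}$$

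**Definition 2.1.** The family is *LAN* at $\theta$ if there are a positive definite matrix $I=I(\theta)$ and functions $\Delta_T$ of $X_{(T)}$ such that, under $\mathrm P_\theta$, $\Delta_T\Rightarrow\mathcal N(0,I)$ and

$$\log Z_T(\theta+u_T/\sqrt T)=u'\Delta_T-\tfrac12u'Iu+o_{\mathrm P}(1)\quad\text{whenever }u_T\to u.$$

This is the form used by van der Vaart (1998, Chapter 7). In continuous time we only need constant $u_T$.

The first lemma is the Bayesian argument behind the theorems of Hájek (1972) and Jeganathan (1982). We need it for finite measures and for a target whose derivative is random. Put $\Phi_K(v)=\min(\|v\|^2,K)$.

**Lemma 2.1.** *Let $Q_n$ be finite measures. On the space of $Q_n$, consider measurable maps $\Delta_n\in\mathbb R^d$, $J_n\in\mathrm M_d$, $\Gamma_n\in\mathrm M_{q,d}$, $V_n\in\mathbb R^q$ and, for $u\in\mathbb R^d$, $L_n(u)\ge0$ and $D_n(u)\in\mathbb R^q$. Assume the following.*

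1. *The image of $Q_n$ by $(\Delta_n,J_n,\Gamma_n)$ converges weakly to a finite measure $Q$. Under $Q$, $J$ is positive definite and $\Delta$ has law $\mathcal N(0,J)$ given $(J,\Gamma)$.*
2. *For each $u$, both $\log L_n(u)-u'\Delta_n+\frac12u'J_nu$ and $D_n(u)-\Gamma_nu$ tend to zero in $Q_n$-measure.*

*Then for each $K>0$ there are a subsequence and a measurable function $\varrho$ such that, along this subsequence,*

$$\liminf_n\int L_n(u)\,\Phi_K\big(V_n-D_n(u)\big)\,dQ_n\ge\varrho(u)\quad\text{for all }u,$$

*and $\operatorname{ess\,sup}\varrho\ge\int\Phi_K(\Gamma J^{-1}\Delta)\,dQ$.*

*Proof.* Regard $V_n$ as a point of the one-point compactification of $\mathbb R^q$, with $\Phi_K(\infty)=K$. Along a subsequence, the image of $Q_n$ by $(\Delta_n,J_n,\Gamma_n,V_n)$ has a weak limit $\bar Q$. By Slutsky's lemma and the portmanteau theorem, the first inequality holds with

$$\varrho(u)=\int e^{u'\Delta-u'Ju/2}\,\Phi_K(V-\Gamma u)\,d\bar Q.$$

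Let $\pi=\mathcal N(0,s\,\mathrm{Id})$ and consider the measure $e^{u'\Delta-u'Ju/2}\,d\bar Q\,d\pi(u)$. By condition 1, it gives $(J,\Gamma)$ the same marginal as $Q$. Given $(\Delta,J,\Gamma,V)$, the vector $u$ is Gaussian with covariance $\Sigma_s=(J+s^{-1}\mathrm{Id})^{-1}$.

By Anderson's (1955) inequality, $\mathrm E\Phi_K(v-N)\ge\mathrm E\Phi_K(N)$ for every $v$ and every centered Gaussian vector $N$. Hence, with $\xi$ standard normal,

$$\int\varrho\,d\pi\ge\int\mathrm E_\xi\,\Phi_K\big(\Gamma\Sigma_s^{1/2}\xi\big)\,dQ.$$

Letting $s\to\infty$ gives the second inequality. ∎

Given times $T=T_n$ and a scale $c_T\to0$, we always apply the lemma with

$$\begin{aligned}L_n(u)&=Z_T(\theta+c_Tu),& V_n&=c_T^{-1}A\big(\widehat Y_T-r(X_T,\theta)\big),\\ \Gamma_n&=AG(X_T),& D_n(u)&=c_T^{-1}A\big(r(X_T,\theta+c_Tu)-r(X_T,\theta)\big).\end{aligned}\tag{2.2}$$

**Definition 2.2.** For a given family of predictors, $\beta$ is a *local bound* at $\theta$ with scale $c_T\to0$ if the following holds. For every $b<\beta$, every sequence $T_n\to\infty$ has a subsequence along which $\liminf_n T_nR^A_{T_n}(\theta+c_{T_n}u)>b$ for all $u$ in a set of positive Lebesgue measure.

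The second part of the next lemma is a variant of the classical argument on superefficiency (Bahadur, 1964). It allows the scale to depend on $\theta$.

**Lemma 2.2.** *Let $\beta(\theta)$ be a local bound with scale $c_T(\theta)$ at each $\theta$ of a set $\Theta_0$. Then:*

1. *for every $\theta\in\Theta_0$, $\ \lim_{M\to\infty}\liminf_{T}\sup_{\|u\|\le M}TR_T^A(\theta+c_T(\theta)u)\ge\beta(\theta)$;*
2. *for every sequence $T_n\to\infty$, $\ \limsup_nT_nR^A_{T_n}(\theta)\ge\beta(\theta)$ for almost every $\theta\in\Theta_0$.*

*Proof.* If the first claim fails, there are $b<\beta(\theta)$ and $T_n\to\infty$ with $T_nR^A_{T_n}(\theta+c_{T_n}u)\le b$ for all $\|u\|\le n$. This contradicts Definition 2.2.

For rational $b$ and integer $N$, consider the measurable set

$$F_{b,N}=\{t:\ T_nR^A_{T_n}(t)\le b\text{ for all }n\ge N\}.$$

If $\theta\in\Theta_0$ is a density point of this set, then $1_{F_{b,N}}(\theta+c_{T_n}u)\to1$ in $L^1_{\rm loc}(du)$, hence almost everywhere along a subsequence. Definition 2.2, applied to this subsequence, gives $\beta(\theta)\le b$.

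A point that violates the second claim belongs to some $F_{b,N}$ with $b<\beta(\theta)$, so it is not a density point of that set. By Lebesgue's density theorem such points form a null set. ∎

### 2.2. Asymptotic bounds for LAN families

**Assumption 2.1.**

1. For each $t\in\Theta$, the law $\mu_t$ of $X_T$ under $\mathrm P_t$ is the same for all $T\ge0$.
2. The family is LAN at $\theta$.

The following lemma takes the place of mixing. It is an asymptotic form of the theorem of Basu (1955).

**Lemma 2.3.** *Under Assumption 2.1 and $\mathrm P_\theta$, $(\Delta_T,G(X_T))\Rightarrow(\Delta,G(X))$, where $\Delta\sim\mathcal N(0,I)$ and $X\sim\mu_\theta$ are independent.*

*Proof.* Fix $u$ and $s>0$. Let $t_T=\theta+u/\sqrt T$ and $S=sT$, or its integer part in discrete time. Since $X_0$ is a function of $X_{(S)}$, LAN at time $S$ gives

$$\|\mu_{t_T}-\mu_\theta\|_{\rm TV}\le\mathrm E_\theta\big(1-Z_S(t_T)\big)^+\longrightarrow\mathrm E\big(1-e^{\sqrt s\,u'\Delta-s\,u'Iu/2}\big)^+.$$

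Letting $s\to0$ shows that $\mu_{t_T}\to\mu_\theta$ in total variation.

The variables $Z_T(t_T)$ have mean at most one and converge in law to a variable of mean one. So they are asymptotically uniformly integrable, and the mass of the singular part of $\mathrm P^T_{t_T}$ tends to zero.

Let $(\Delta,\Gamma)$ be any limit in law of the tight family $(\Delta_T,G(X_T))$. For bounded continuous $F$,

$$\mathrm E\big[e^{u'\Delta-u'Iu/2}F(\Gamma)\big]=\lim\mathrm E_{t_T}F(G(X_T))=\mu_\theta(F\circ G)=\mathrm EF(\Gamma).$$

Thus $\mathrm E[e^{u'\Delta}F(\Gamma)]=\mathrm Ee^{u'\Delta}\,\mathrm EF(\Gamma)$ for all $u$. Uniqueness of Laplace transforms gives the independence. ∎

We call a family of predictors *regular* at $\theta$ if the law of $\sqrt T(\widehat Y_T-r(X_T,\theta+u/\sqrt T))$ under $\mathrm P_{\theta+u/\sqrt T}$ converges, for every $u$, to a law $\mathcal L$ that does not depend on $u$.

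**Theorem 2.1.** *Let Assumption 2.1 hold at every point of $\Theta_0\subset\Theta$, and consider any family of predictors.*

1. *For every $\theta\in\Theta_0$,*
$$\lim_{M\to\infty}\liminf_{T\to\infty}\sup_{\|u\|\le M}TR_T^A\big(\theta+u/\sqrt T\big)\ge B^A(\theta).$$
2. *Along any given sequence of times, $\limsup_T TR^A_T(\theta)\ge B^A(\theta)$ for almost every $\theta\in\Theta_0$.*
3. *If the family is regular at $\theta\in\Theta_0$, then $\liminf_TTR^A_T(\theta)\ge B^A(\theta)$.*

*Proof.* Take $Q_n=\mathrm P_\theta$, $J_n=I$ and $c_T=T^{-1/2}$ in (2.2). Condition 1 of Lemma 2.1 follows from Lemma 2.3. Condition 2 follows from LAN and from the differentiability of $r$, because the law of $X_T$ is fixed.

As $K\to\infty$, $\int\Phi_K(\Gamma I^{-1}\Delta)\,dQ$ increases to $B^A(\theta)$. By (2.1), $B^A(\theta)$ is therefore a local bound, and Lemma 2.2 gives the first two claims.

For a regular family, (2.1) gives $\int\Phi_K(Av)\,d\mathcal L(v)\ge\varrho(u)$ for all $u$. Hence $\int\|Av\|^2d\mathcal L(v)\ge B^A(\theta)$. The portmanteau theorem at $u=0$ gives the third claim. ∎

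For the bivariate Ornstein-Uhlenbeck process studied by Onzon (2013), his bound $h^2e^{-2hQ(\theta)}$ thus applies to all predictors.

**Remark 2.1.** In the third claim, regularity of the predictor cannot be replaced by regularity of an estimator. Let $X_t=(U_t,\epsilon_t)$ be i.i.d., with $U_t\sim\mathcal N(\theta,1)$ and $\epsilon_t$ an independent symmetric sign. Let $r(X_T,\theta)=\theta1_{\{\epsilon_T=1\}}$, so that $B=1/2$. With $\bar U$ the sample mean, put

$$\widehat\theta_T=\bar U-\sqrt{2/(\pi T)}\;\epsilon_T\operatorname{sign}\bar U.$$

This estimator is regular, since $\epsilon_T\operatorname{sign}\bar U$ is a symmetric sign independent of $\bar U$. Yet its plug-in predictor satisfies $TR_T(0)\to(1-2/\pi)/2<B$.

### 2.3. Asymptotic bounds for null recurrent chains

#### 2.3.1. Model

Let $(X_n)_{n\ge0}$ be a Markov chain with transition densities $f_\theta(x,y)$ with respect to a $\sigma$-finite measure $\lambda$, jointly measurable in $(\theta,x,y)$. The density $g$ of $X_0$ does not depend on the parameter. We fix $\theta$ and write $\mathrm P$ and $\mathrm E$ for $\mathrm P_\theta$ and $\mathrm E_\theta$. Then

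$$Z_n(t)=\prod_{s<n}(f_t/f_\theta)(X_s,X_{s+1}).$$

Suppose that, for a measurable function $\chi\ge0$ which may depend on $\theta$,

$$f_\theta(x,y)\ge\chi(x)g(y).\tag{2.3}$$

We use the splitting construction (Nummelin, 1984). Given the path, mark each time $s\ge1$ independently with probability $\chi(X_{s-1})g(X_s)/f_\theta(X_{s-1},X_s)$. Let $S_1<S_2<\cdots$ be the marked times, and put $S_0=0$ and $\tau=S_1$.

At a marked time the chain starts afresh with density $g$. So if $\tau<\infty$ almost surely, the cycles $W_i=(X_s,\,S_{i-1}\le s<S_i)$ are i.i.d. The chain keeps its Markov property in the filtration enlarged by the marks, and the $S_i$ are stopping times of that filtration. The marks serve only in the proofs. For a countable chain started at $x_0$, one can take $\chi(x)=f_\theta(x,x_0)$, and the marks are then the visits to $x_0$.

Put

$$\mu_{\theta,j}=\mathrm P(X_j\in\cdot\,,\ \tau>j),\qquad\mu_\theta=\sum_{j\ge0}\mu_{\theta,j},\qquad\Pi(dx,dy)=\mu_\theta(dx)f_\theta(x,y)\lambda(dy).$$

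The measure $\mu_\theta$ is invariant, and its total mass is $\mathrm E\tau$.

**Assumption 2.2.**

1. Inequality (2.3) holds, the law of $\tau$ has lattice span one, and $a_n=1/\mathrm P(\tau>n)$ is regularly varying with index $\alpha=\alpha(\theta)\in(0,1)$.
2. There is an $\mathbb R^d$-valued score $\psi\in L^2(\Pi)$ with $\int\psi(x,y)f_\theta(x,y)\lambda(dy)=0$, such that $I=I(\theta)=\Pi(\psi\psi')$ is positive definite and, as $h\to0$,
$$\iint\Big(\sqrt{f_{\theta+h}}-\sqrt{f_\theta}-\tfrac12h'\psi\sqrt{f_\theta}\Big)^2d\lambda\,d\mu_\theta=o(\|h\|^2).\tag{2.4}$$

The tail condition is the usual notion of null recurrence with index $\alpha$ (Karlsen and Tjøstheim, 2001). We define $B(\theta)$ by (1.1) with these $\mu_\theta$ and $I(\theta)$.

#### 2.3.2. Local limits

Let $b_k=\min\{n\ge1:a_n\ge k\}$. This sequence is regularly varying with index $1/\alpha$, and $b_k/n\to z^{1/\alpha}$ whenever $k/a_n\to z>0$. Moreover $S_k/b_k\Rightarrow\sigma$, a positive strictly $\alpha$-stable variable. Its density $\varphi$ is continuous on $\mathbb R$ and vanishes at infinity.

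Gnedenko's local limit theorem (Bingham, Goldie and Teugels, 1989, Theorem 8.4.1) states that

$$\sup_m\big|b_k\mathrm P(S_k=m)-\varphi(m/b_k)\big|\to0.\tag{2.5}$$

We put $w(z)=z^{-1/\alpha}\varphi(z^{-1/\alpha})$. The substitution $x=z^{-1/\alpha}$ gives

$$\int_0^\infty w(z)\,\frac{dz}z=\alpha.\tag{2.6}$$

Let $F\ge0$ be a function of the cycles that omits at least $k/4$ of $W_1,\dots,W_k$. Condition on all the other cycles, and apply (2.5) to the total length of the omitted ones. This gives, uniformly in $k$, $m$ and $F$,

$$b_k\,\mathrm E[F;S_k=m]\le C\,\mathrm EF.\tag{2.7}$$

For each $n$, the events $\Omega_{k,j}=\{S_k=n-j,\ S_{k+1}>n\}$, with $k\ge0$ and $0\le j\le n$, form a partition. For $k\ge1$ we set

$$\mathrm P^*=\mathrm P^*_{n,k,j}=b_k\,\mathrm P(\,\cdot\cap\Omega_{k,j}),$$

and write $\mathrm E^*$ for the integral with respect to $\mathrm P^*$. The masses of these measures are bounded, and the image of $\mathrm P^*$ by $X_n$ is at most $C\mu_{\theta,j}$.

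To use (2.7) we cut the path in two, a standard device of local limit theory (see Caravenna and Doney, 2019). For $k\ge4$, let $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$. The *first half* is the marked path up to time $S_{k_1}$, a function of $W_1,\dots,W_{k_1+1}$. The *second half* is $(W_i)_{i>k_1}$. Inequality (2.7) applies to functions of either half.

On $\Omega_{k,j}$ we have $Z_n=Z^{(1)}Z^{(2)}$. Here $Z^{(1)}=Z_{S_{k_1}}$, and $Z^{(2)}$ is $Z_{S_{k_2}+j}$ computed from the second half.

Since $\{s<S_k\}$ is known at time $s$, every $F\ge0$ satisfies

$$\mathrm E\sum_{s<S_k}F(X_s,X_{s+1})=k\,\Pi(F).\tag{2.8}$$

Finally define

$$\Delta^{(k)}=\frac1{\sqrt k}\sum_{s<S_k}\psi(X_s,X_{s+1}),\qquad\eta_t=\sqrt{f_t/f_\theta}-1,\qquad H_t(x)=\frac12\int\big(\sqrt{f_t}-\sqrt{f_\theta}\big)^2(x,y)\,\lambda(dy).$$

The conditional mean of $\eta_t(X_s,X_{s+1})$ given the past is $-H_t(X_s)$. Let $\iota(x)=\int\psi\psi'f_\theta\,d\lambda$. For $t=\theta+h$, (2.4) and the Cauchy-Schwarz inequality give

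$$\Pi\big((\eta_t-\tfrac12h'\psi)^2\big)+\Pi\big(|\eta_t^2-\tfrac14(h'\psi)^2|\big)+\mu_\theta\big(|H_t-\tfrac18h'\iota h|\big)=o(\|h\|^2).\tag{2.9}$$

The next lemma is a version, over complete cycles, of the expansion of Höpfner, Jacod and Ladelli (1990).

**Lemma 2.4.** *Under Assumption 2.2, $(\Delta^{(k)},S_k/b_k)\Rightarrow(\Delta,\sigma)$, where $\Delta\sim\mathcal N(0,I)$ is independent of $\sigma$. For fixed $j$ and bounded $u_k$, the remainder*

$$\log Z_{S_k+j}\big(\theta+u_k/\sqrt k\big)-u_k'\Delta^{(k)}+\tfrac12u_k'Iu_k\tag{2.10}$$

*tends to zero in probability.*

*Proof.* Let $\xi_i$ be the sum of $\psi(X_s,X_{s+1})$ over $S_{i-1}\le s<S_i$. The $\xi_i$ are martingale differences with covariance $I$, and $\xi_i$ is a function of $(W_i,W_{i+1})$.

Fix $l\ge2$ and delete from $\Delta^{(k)}$ the $\xi_i$ whose index is a multiple of $l$. The deleted part has second moment at most $\operatorname{trace}(I)/l$. Over successive blocks of $l$ cycles, the pairs formed by the remaining score and the total length are i.i.d. Their normalized sums have the marginal limits $\mathcal N(0,(1-1/l)I)$ and $\sigma$.

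Any joint limit is infinitely divisible. Its Gaussian part is carried by the first coordinate and its Lévy measure by the second, so it is a product measure, as in Resnick and Greenwood (1979). Letting $l\to\infty$ proves the first claim.

Now let $t=\theta+h$ with $h=u_k/\sqrt k$, and take all sums over $s<S_k$. The terms $\eta_t+H_t-\frac12h'\psi$ are martingale differences. By (2.8) and (2.9), the variance of their sum tends to zero. The same two relations and the law of large numbers over cycles give

$$\sum H_t=\tfrac18u_k'Iu_k+o_{\mathrm P}(1),\qquad\sum\eta_t^2=\tfrac14u_k'Iu_k+o_{\mathrm P}(1).$$

Also $\mathrm P(\max|\eta_t|>\varepsilon)\le k\,\Pi(|\eta_t|>\varepsilon)\to0$, by (2.9) and because $\psi\in L^2(\Pi)$. Expanding $\log Z_{S_k}(t)=2\sum\log(1+\eta_t)$ to second order proves the claim for $j=0$.

Each of the $j$ further transitions has a law bounded by $\Pi$, because $\mu_{\theta,0}\le\mu_\theta$ and $\mu_\theta$ is invariant. Their factors therefore tend to one in probability. ∎

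The events $\Omega_{k,j}$ have vanishing probability, so Lemma 2.4 does not apply to them directly. We now show that its conclusions survive on these events.

**Lemma 2.5.** *Let Assumption 2.2 hold, fix $j$, and let $k/a_n\to z\in(0,\infty)$. Then (2.10) tends to zero in $\mathrm P^*$-measure. For bounded Lipschitz $F$ and bounded measurable $\phi$,*

$$\mathrm E^*\big[F(\Delta^{(k)})\phi(X_n)\big]\longrightarrow\varphi(z^{-1/\alpha})\,\mathrm EF(\Delta)\,\mu_{\theta,j}(\phi).$$

*Proof.* The remainder (2.10) is the sum of the remainders of the two halves, with local parameters $u_k\sqrt{k_1/k}$ and $u_k\sqrt{k_2/k}$. Lemma 2.4 and (2.7) give the first claim.

For the second, fix $\delta\in(0,1/2)$. Let $k'=\lfloor(1-\delta)k\rfloor$ and $\widetilde\Delta=k^{-1/2}\sum_{i<k'}\xi_i$. The difference $\Delta^{(k)}-\widetilde\Delta$ omits the first $k'-1$ cycles, so (2.7) gives

$$\limsup_n\mathrm E^*\|\Delta^{(k)}-\widetilde\Delta\|^2\le C\delta,$$

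with $C$ independent of $\delta$.

The variable $\widetilde\Delta$ is a function of $W_1,\dots,W_{k'}$. Condition on these cycles and apply (2.5) to $S_k-S_{k'}$. The independent cycle $W_{k+1}$ contributes the factor $\mu_{\theta,j}(\phi)$. By Lemma 2.4,

$$\mathrm E^*\big[F(\widetilde\Delta)\phi(X_n)\big]\to\mu_{\theta,j}(\phi)\;\mathrm EF\big(\sqrt{1-\delta}\,\Delta\big)\;\mathrm E\Big[\delta^{-1/\alpha}\varphi\Big(\frac{z^{-1/\alpha}-(1-\delta)^{1/\alpha}\sigma}{\delta^{1/\alpha}}\Big)\Big].$$

The last factor equals $\varphi(z^{-1/\alpha})$ by stability. It remains to let $\delta\to0$. ∎

#### 2.3.3. The bound

**Theorem 2.2.** *Let Assumption 2.2 hold at every point of $\Theta_0\subset\Theta$, and consider any sequence of predictors.*

1. *For every $\theta\in\Theta_0$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\|u\|\le M}nR_n^A\big(\theta+u/\sqrt{a_n}\big)\ge\alpha(\theta)B^A(\theta).$$
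2. *Along any given sequence of times, $\limsup_n nR^A_n(\theta)\ge\alpha(\theta)B^A(\theta)$ for almost every $\theta\in\Theta_0$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Let $\Omega_n$ be the union of the $\Omega_{k,j}$ with $\varepsilon\le k/a_n\le1/\varepsilon$ and $j\le1/\varepsilon$. Summing over the same range, put

$$Q_n=\frac n{a_n}\,\mathrm P(\,\cdot\cap\Omega_n)=\sum_{j}\frac1{a_n}\sum_k\frac n{b_k}\,\mathrm P^*_{n,k,j}.$$

Use (2.2) with $c_n=a_n^{-1/2}$. On $\Omega_{k,j}$ set $J_n=(k/a_n)I$ and $\Delta_n=\sqrt{k/a_n}\,\Delta^{(k)}$.

Up to negligible end terms, $a_n^{-1}\sum_k$ is an integral over $z\in[\varepsilon,1/\varepsilon]$ with $k=\lfloor za_n\rfloor$. On this range the masses of $(n/b_k)\mathrm P^*$ are bounded, and $n/b_k\to z^{-1/\alpha}$. We may therefore combine Lemma 2.5 with dominated convergence. It follows that condition 1 of Lemma 2.1 holds, with $Q$ the image of

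$$1_{[\varepsilon,1/\varepsilon]}(z)\,w(z)\,dz\ \ \mathcal N(0,zI)(d\Delta)\ \sum_{j\le1/\varepsilon}\mu_{\theta,j}(dx)$$

by $(\Delta,zI,AG(x))$.

In the same way, Lemma 2.5 with $u_k=u\sqrt{k/a_n}$ gives the expansion of $L_n(u)$. The expansion of $D_n(u)$ holds because $r$ is differentiable and the image of $Q_n$ by $X_n$ is bounded by a fixed finite measure. So Lemma 2.1 applies, along any sequence of times.

By (2.1),

$$nR^A_n(\theta+c_nu)\ge\int L_n(u)\,\Phi_K\big(V_n-D_n(u)\big)\,dQ_n.$$

Moreover

$$\lim_{K\to\infty}\int\Phi_K(\Gamma J^{-1}\Delta)\,dQ=\int_\varepsilon^{1/\varepsilon}w(z)\frac{dz}z\ \sum_{j\le1/\varepsilon}\mu_{\theta,j}\big(\operatorname{trace}(AGI^{-1}G'A')\big).$$

By (2.6), this increases to $\alpha B^A(\theta)$ as $\varepsilon\to0$. Given $b<\alpha B^A(\theta)$, choose $\varepsilon$ and $K$ so that $\int\Phi_K(\Gamma J^{-1}\Delta)\,dQ>b$. Lemma 2.1 then provides the subsequence required in Definition 2.2. Thus $\alpha B^A(\theta)$ is a local bound, and Lemma 2.2 concludes. ∎

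**Definition 2.3.** Under Assumption 2.2, a sequence of predictors is *asymptotically efficient* if $nR_n(\theta)\to\alpha(\theta)B(\theta)$ for every $\theta\in\Theta$.

**Remark 2.2.** The constant is not obtained by transferring an estimation bound. The number of cycles completed by time $n$, divided by $a_n$, converges in law to $\sigma^{-\alpha}$. The mixed normal bound for the normalized quadratic error of estimation thus contains the factor $\mathrm E\sigma^\alpha$, which is infinite. In prediction the error matters only when a cycle has recently begun. On that event the normalized number of cycles is weighted by $w$, and the infinite factor is replaced by (2.6).

**Remark 2.3.** Let $X_{n+1}=r(X_n,\theta)+e_{n+1}$ be a real autoregression with $\mathcal N(0,v)$ noise, and suppose that Assumption 2.2 holds with the usual score. Then $I=\mu_\theta(G'G)/v$, so $B=dv$. The bound on the mean squared forecast error is $v(1+\alpha d/n)$, in place of the stationary value $v(1+d/n)$.

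### 2.4. A renewal process with infinite mean

Let $X_n$ be the time elapsed since the last event of a renewal process, with $X_0=0$. From $x$ the chain returns to $0$ with probability $\theta/(x+1)$, and otherwise moves to $x+1$. Here $\Theta=(0,1)$. We forecast the probability of an event at the next step, $r(x,\theta)=\theta/(x+1)$.

The marks are the visits to $0$, and

$$\mu_\theta(\{x\})=\mathrm P(\tau>x)=\prod_{i=1}^x\Big(1-\frac\theta i\Big)\sim\frac{x^{-\theta}}{\Gamma(1-\theta)},\qquad\sum_x\mu_\theta(\{x\})y^x=(1-y)^{\theta-1}.$$

Thus $\alpha(\theta)=\theta$, and $\tau$ charges every positive integer.

The information of a transition from $x$ at parameter $t$ is $1/(t(x+1-t))$. For $t$ near $\theta$ it is at most $C/(x+1)$, which is $\mu_\theta$-integrable. Dominated convergence gives (2.4), so Assumption 2.2 holds.

From the generating function,

$$I(\theta)=\frac1\theta\int_0^1y^{-\theta}(1-y)^{\theta-1}dy=\frac\pi{\theta\sin\pi\theta},\qquad\mu_\theta(G^2)=\int_0^1(1-y)^{\theta-1}\log\frac1y\,dy=\sum_{i\ge1}\frac1{i(i+\theta)}.$$

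The constant of Theorem 2.2 is therefore

$$\alpha(\theta)B(\theta)=\frac{\theta^2\sin\pi\theta}\pi\sum_{i\ge1}\frac1{i(i+\theta)}.\tag{2.11}$$

## 3. Limits of risks for prediction

In this section we assume that, for a measurable function $\ell$ which may depend on $\theta$,

$$\|r(x,t)-r(x,\theta)\|\le\ell(x)\|t-\theta\|,\qquad x\in E,\ t\in\Theta.\tag{3.1}$$

For $p\in(1,\infty)$, $p'$ denotes the conjugate exponent.

### 3.1. Equivalence of QEP and QER without mixing

**Assumption 3.1.** Let $U_T=\sqrt T(\widehat\theta_T-\theta)$.

1. $U_T=I^{-1}\Delta_T+o_{\mathrm P}(1)$ under $\mathrm P_\theta$.
2. Either $\ell$ is bounded and $\mathrm E_\theta\|U_T\|^2\to\operatorname{trace}I^{-1}$, or there is $p\in(1,\infty)$ with $\limsup_T\mathrm E_\theta\|U_T\|^{2p}<\infty$ and $\ell\in L^{2p'}(\mu_\theta)$.

The first condition holds for every regular estimator whose limit law is $\mathcal N(0,I^{-1})$.

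**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, the plug-in predictor satisfies*

$$\lim_{T\to\infty}TR_T(\theta)=\lim_{T\to\infty}T\rho_T(\theta)=B(\theta).$$

*Proof.* For all $x$ and $M$, $\sqrt T(r(x,\theta+u/\sqrt T)-r(x,\theta))-G(x)u$ tends to zero uniformly over $\|u\|\le M$. Since $U_T$ is tight and $X_T$ has a fixed law,

$$\sqrt T\big(r(X_T,\widehat\theta_T)-r(X_T,\theta)\big)=G(X_T)U_T+o_{\mathrm P}(1).$$

By Lemma 2.3 this converges in law to $G(X)I^{-1}\Delta$, whose second moment matrix is $B(\theta)$.

The squared norm of the left side is at most $\ell(X_T)^2\|U_T\|^2$. In the first case of condition 2, this bound is uniformly integrable along any sequence of large times, because $\|U_T\|^2$ converges in law together with its mean. In the second case, for large $T$ and every event $\Omega$,

$$\mathrm E_\theta\big[\ell(X_T)^2\|U_T\|^2;\Omega\big]\le C\,\mathrm E_\theta\big[\ell(X_T)^{2p'};\Omega\big]^{1/p'},$$

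which again gives uniform integrability. Hence $TR_T(\theta)\to B(\theta)$.

The same argument, with $X_T$ replaced by a copy independent of the data, gives the limit of $T\rho_T(\theta)$. ∎

### 3.2. Limit of the QEP for null recurrent chains

#### 3.2.1. Assumptions and lemmas

We return to the setting of Section 2.3.

**Assumption 3.2.**

1. $\Theta$ is bounded and convex. For each $\delta>0$ there is a set $D$ with $\mu_\theta(D)<\infty$ and $\inf_{\|t-\theta\|\ge\delta}\mu_\theta(H_t1_D)>0$.
2. $\mathrm P(\tau=n)\le C/(na_n)$ for all $n\ge1$.
3. For some $\kappa>0$ and all $j\ge0$, $\ \mu_{\theta,j}(\ell^2+\ell^{2+\kappa})\le C(1+j)^{-1-\kappa}$.

Condition 1 expresses identifiability. Condition 2 is that of Doney (1997); it holds, for instance, when $\mathrm P(\tau=n)$ is eventually nonincreasing. Condition 3 strengthens $\ell\in L^2(\mu_\theta)$ by an arbitrarily small polynomial margin.

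Let $\Lambda_n(t)=\prod_{s<n}f_t(X_s,X_{s+1})$ be the likelihood, and define

$$\widehat\theta_n=\frac{\int_\Theta t\,\Lambda_n(t)^{1/4}\,dt}{\int_\Theta\Lambda_n(t)^{1/4}\,dt}.\tag{3.2}$$

If the denominator is zero or infinite, $\widehat\theta_n$ is a fixed point of $\Theta$.

This is the mean of a power posterior; Ray, Avella Medina and Rush (2023) study such estimators in LAN models. It uses neither $\alpha$ nor the marks. The power $1/4$ lets us treat the two halves of the path separately. Our tail estimate follows the method of Ibragimov and Has'minskii (1981, Chapter I), carried out under the measures $\mathrm P^*$.

Assumptions 2.2 and 3.2 are in force in the next three lemmas.

**Lemma 3.1.** *For all $k\ge1$ and $j\ge0$:*

1. *$\mathrm P\big(\min_{s\le S_k}\log Z_s(t)<-1\big)\le Ck\|t-\theta\|^2$ for $t$ in a fixed ball around $\theta$;*
2. *$\mathrm E\,Z_{S_k+j}(t)^{1/2}\le\exp(-ck\|t-\theta\|^2)$ for all $t\in\Theta$.*

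*Proof.* Suppose that, up to time $S_k$, we have $\sum\eta_t^2\le1/8$ and $\sum H_t\le1/8$, and that the partial sums of $\eta_t+H_t$ stay in $[-1/4,1/4]$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, it follows that $\log Z_s(t)\ge-1$ for all $s\le S_k$.

By (2.8) and the inequalities of Markov and Doob, these conditions fail with probability at most $Ck(\Pi(\eta_t^2)+\mu_\theta(H_t))$. Now (2.9) gives the first claim.

For the second, let $\mathcal H_s=\sum_{i<s}H_t(X_i)$. By the Cauchy-Schwarz inequality,

$$\int f_t^{3/4}f_\theta^{1/4}d\lambda\le(1-H_t)^{1/2}\le e^{-H_t/2}.$$

So $M_s=Z_s(t)^{3/4}e^{\mathcal H_s/2}$ is a nonnegative supermartingale with $M_0=1$. We have $Z_s^{1/2}=M_s^{2/3}e^{-\mathcal H_s/3}$. Optional stopping, Hölder's inequality and the independence of the cycles give

$$\mathrm E\,Z_{S_k+j}(t)^{1/2}\le\big(\mathrm Ee^{-\mathcal H_\tau}\big)^{k/3}.$$

It remains to show that $\mathrm E(1-e^{-\mathcal H_\tau})\ge c\|t-\theta\|^2$ on $\Theta$.

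Let $t\to\theta$ with $(t-\theta)/\|t-\theta\|\to v$. By (2.8) and (2.9), $\mathcal H_\tau/\|t-\theta\|^2$ tends in $L^1$ to $\frac18\sum_{s<\tau}v'\iota(X_s)v$, whose mean is $v'Iv/8>0$. Fatou's lemma and compactness of the unit sphere give the inequality for $\|t-\theta\|<\delta$, for some $\delta>0$.

For $\|t-\theta\|\ge\delta$, take $D$ from condition 1. The variables $\sum_{s<\tau}(H_t1_D)(X_s)$ are at most $\mathcal H_\tau$. Their means are bounded away from zero, and they are dominated by the integrable variable $\sum_{s<\tau}1_D(X_s)$. Hence $\mathrm E\min(\mathcal H_\tau,K)\ge c$ for some fixed $K$, and so $\mathrm E(1-e^{-\mathcal H_\tau})\ge c$. This suffices because $\Theta$ is bounded. ∎

**Lemma 3.2.** *On $\Omega_{k,j}$ let $U=\sqrt k(\widehat\theta_n-\theta)$. Uniformly in $n$, $k\ge1$, $j$ and $y\ge0$,*

$$\mathrm P^*(\|U\|>y+1)\le Ce^{-cy^2}.$$

*If $j$ is fixed and $k/a_n\to z\in(0,\infty)$, then $U-I^{-1}\Delta^{(k)}\to0$ in $\mathrm P^*$-measure.*

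*Proof.* For $k\le3$, $U$ is bounded. Let $k\ge4$, and put $\zeta(u)=Z_n(\theta+u/\sqrt k)^{1/4}$, extended by zero when the argument is outside $\Theta$. With $N=\int\zeta(u)\,du$, we have $U=N^{-1}\int u\,\zeta(u)\,du$ whenever $0<N<\infty$.

On $\Omega_{k,j}$,

$$2\zeta\le(Z^{(1)})^{1/2}+(Z^{(2)})^{1/2},\qquad2\zeta^2\le Z^{(1)}+Z^{(2)}.$$

Also, $\zeta<e^{-1/2}$ forces $\log Z^{(1)}<-1$ or $\log Z^{(2)}<-1$. On $\Omega_{k,j}$, the ratio $Z^{(2)}$ is evaluated within the first $k_2+1$ cycles of the second half. Applying (2.7) and Lemma 3.1 to each half, we find $\delta_0>0$ such that

$$\mathrm E^*\zeta(u)\le Ce^{-c\|u\|^2},\qquad\mathrm E^*\zeta(u)^2\le C,\qquad\mathrm P^*\big(\zeta(u)<e^{-1/2}\big)\le C\|u\|^2\ \text{ for }\|u\|\le\delta_0.\tag{3.3}$$

In particular $N$ is finite $\mathrm P^*$-almost everywhere.

Let $\delta\le\delta_0$. For a small constant $c_0$, the event $N<c_0\delta^d$ requires $\zeta<e^{-1/2}$ on at least half of the ball of radius $\delta$. By Fubini's theorem and Markov's inequality, its $\mathrm P^*$-measure is at most $C\delta^2$.

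Outside this event, $\|U\|>y+1$ implies $\int_{\|u\|>y}\|u\|\zeta(u)\,du\ge c_0\delta^d$. Therefore

$$\mathrm P^*(\|U\|>y+1)\le C\delta^2+C\delta^{-d}e^{-cy^2}.$$

The choice $\delta=\delta_0e^{-cy^2/(d+2)}$ proves the first claim.

For the second, let $\zeta_0(u)=\exp(\frac14u'\Delta^{(k)}-\frac18u'Iu)$ and restrict to the event $\{\|\Delta^{(k)}\|\le K\}$. For each $u$, Lemma 2.5 gives $\zeta(u)-\zeta_0(u)\to0$ in $\mathrm P^*$-measure. By the second bound in (3.3), the convergence also holds in $L^1(\mathrm P^*)$. The first bound allows dominated convergence in $u$, so

$$\mathrm E^*\Big[\int(1+\|u\|)\,|\zeta(u)-\zeta_0(u)|\,du;\ \|\Delta^{(k)}\|\le K\Big]\to0.$$

Now $\int\zeta_0\ge c$ and $\int u\zeta_0/\int\zeta_0=I^{-1}\Delta^{(k)}$. The claim follows because $\Delta^{(k)}$ is tight under $\mathrm P^*$. ∎

**Lemma 3.3.** *If $p\ge2+4/\alpha$, then for all $k,m\ge1$,*

$$b_k^{-1/p}\,\mathrm P(S_k=m)^{1/p'}\le\frac Cm\min\Big(\frac k{a_m},\frac{a_m}k\Big)^{1/2}.$$

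*Proof.* Since $b_{\lfloor a_m\rfloor}\sim m$, Potter's bounds give

$$\frac m{b_k}\le C\Big(\frac{a_m}k\Big)^{1/2}\ \text{ if }k\ge a_m,\qquad\frac m{b_k}\le C\Big(\frac{a_m}k\Big)^{2/\alpha}\ \text{ if }k\le a_m.$$

The case $k\ge a_m$ follows from $\mathrm P(S_k=m)\le C/b_k$.

Let $k\le a_m$. Theorem 1.1 of Caravenna and Doney (2019) states that, for every $\gamma>0$,

$$\mathrm P\Big(S_k=m,\ \max_{i\le k}(S_i-S_{i-1})\le\gamma m\Big)\le\frac{C_\gamma}{b_k}\Big(\frac k{a_m}\Big)^{\lceil1/\gamma\rceil}.$$

With $1/\gamma=1+2/\alpha$, this is at most $Ck/(ma_m)$.

The probability that $S_k=m$ and that one of the $k$ cycles is longer than $\gamma m$ is at most $k\sup_{i>\gamma m}\mathrm P(\tau=i)$. By condition 2, this too is at most $Ck/(ma_m)$.

The left side of the lemma is therefore at most $(C/m)(k/a_m)^{1-1/p-2/(\alpha p)}$, and the exponent is at least $1/2$. ∎

#### 3.2.2. Asymptotic efficiency

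**Theorem 3.2.** *At every $\theta$ where Assumptions 2.2 and 3.2 hold, the predictor $\widehat Y_n=r(X_n,\widehat\theta_n)$, with $\widehat\theta_n$ given by (3.2), satisfies*

$$\lim_{n\to\infty}nR_n(\theta)=\alpha(\theta)B(\theta).$$

*Proof.* Write $nR_n(\theta)=\sum_{k,j}e_{k,j}$, where

$$e_{k,j}=n\,\mathrm E\big[(\widehat Y_n-r(X_n,\theta))^{\times2};\Omega_{k,j}\big].$$

Let $B_j=\mu_{\theta,j}(GI^{-1}G')$, so that $B(\theta)=\sum_jB_j$.

*Limit of one term.* Fix $j$ and let $k/a_n\to z\in(0,\infty)$. Under $\mathrm P^*$, $U$ is tight and the law of $X_n$ is bounded by $C\mu_{\theta,j}$. By the differentiability of $r$ and Lemma 3.2,

$$\sqrt k\big(\widehat Y_n-r(X_n,\theta)\big)-G(X_n)I^{-1}\Delta^{(k)}\to0\quad\text{in }\mathrm P^*\text{-measure}.$$

The squared norm of the first term is at most $\ell(X_n)^2\|U\|^2$. This is uniformly integrable, because all moments of $U$ are bounded and $\mu_{\theta,j}(\ell^{2+\kappa})<\infty$. Since $a_nn/(kb_k)\to z^{-1-1/\alpha}$, Lemma 2.5 gives

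$$a_ne_{k,j}\longrightarrow\frac{w(z)}z\,B_j.\tag{3.4}$$

*A uniform bound.* Choose $p\ge2+4/\alpha$ so large that $p'\le1+\kappa/2$. Define $\kappa'>0$ by $1+\kappa'=(1+\kappa)/p'$. Let $k\ge1$ and $m=n-j\ge1$. By Lemma 3.2, $\mathrm E[\|U\|^{2p};\Omega_{k,j}]\le C/b_k$. Hölder's inequality, Lemma 3.3 and condition 3 then give

$$\begin{aligned}\|e_{k,j}\|&\le\frac nk\Big(\frac C{b_k}\Big)^{1/p}\Big(\mathrm P(S_k=m)\,\mu_{\theta,j}(\ell^{2p'})\Big)^{1/p'}\\&\le\frac{Cn}{m\,(1+j)^{1+\kappa'}}\cdot\frac1k\min\Big(\frac k{a_m},\frac{a_m}k\Big)^{1/2}.\end{aligned}\tag{3.5}$$

*Summation.* Fix $j$. By (3.5), the terms with $k\ge1$ and $k/a_n\notin[\varepsilon,1/\varepsilon]$ contribute at most $C\sqrt\varepsilon$ for large $n$. On the remaining range $a_ne_{k,j}$ is bounded. Dominated convergence, (3.4) and (2.6) therefore give

$$\sum_{k\ge1}e_{k,j}\longrightarrow\alpha B_j.$$

Summing (3.5) over $k$, and separating $j\le n/2$ from $j>n/2$, we get

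$$\sum_{M<j<n}\ \sum_{k\ge1}\|e_{k,j}\|\le C\sum_{M<j<n}\frac n{(n-j)(1+j)^{1+\kappa'}}\le CM^{-\kappa'}+Cn^{-\kappa'}\log n.$$

Finally, $k=0$ occurs only with $j=n$, and $\|e_{0,n}\|\le Cn\,\mu_{\theta,n}(\ell^2)\to0$ because $\Theta$ is bounded. Letting $n\to\infty$ and then $M\to\infty$ completes the proof. ∎

**Corollary 3.1.** *If Assumptions 2.2 and 3.2 hold on all of $\Theta$, the predictor of Theorem 3.2 is asymptotically efficient. No predictor has a smaller value of $\limsup_nnR^A_n(\theta)$ on a set of positive Lebesgue measure.*

*Proof.* Combine Theorems 2.2 and 3.2. ∎

**Remark 3.1.** The sum over $k$ in the proof has the form of the harmonic renewal sequence $\sum_kk^{-1}\mathrm P(S_k=n)$ of Greenwood, Omey and Teugels (1982). After $k$ cycles the squared error is of order $1/k$, and $\mathrm P(S_k=n)$ measures the chance of incurring it at time $n$.

### 3.3. Renewal processes with infinite mean

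We check Assumption 3.2 for the model of Section 2.4. Condition 1 holds with $D=\{0\}$, since the transition from $0$ is a Bernoulli trial with parameter $\theta$. Condition 2 follows from $\mathrm P(\tau=n)=(\theta/n)\mathrm P(\tau>n-1)$. Condition 3 holds with $\ell(x)=1/(x+1)$ and $\kappa=1$, because $\mu_{\theta,j}$ is carried by $\{j\}$.

So $\widehat\theta_n/(X_n+1)$ is asymptotically efficient, and $nR_n(\theta)$ converges to (2.11) for every $\theta\in(0,1)$. At $\theta=1/2$ the limit is $(1-\log2)/\pi$.

A second renewal model shows that the local condition on $\tau$ cannot be omitted.

**Proposition 3.1.** *For each $\alpha\in(0,1)$ there is a model on $\Theta=(0,1)$ with the following properties. Assumption 2.2 holds everywhere with index $\alpha$, and so do conditions 1 and 3 of Assumption 3.2. Yet every predictor has $\limsup_nnR_n(\theta)=\infty$ for all $\theta$ but at most one.*

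*Proof.* Choose an integer $\nu>1/(1-\alpha)$. Let $F$ be the law that gives $i^\nu$ a mass proportional to $i^{-1-\nu\alpha}$, for $i\ge2$. Let $X_n$ be the time elapsed since the last event of a renewal process whose waiting times have law $\theta\delta_1+(1-\theta)F$, with $X_0=0$.

Then $\mathrm P(\tau>n)\sim cn^{-\alpha}$. The span is one, since no prime $i$ divides $i^\nu-1$.

Let $r(x,\theta)$ be the probability of moving from $x$ to $0$. Only the transition from $0$ depends on $\theta$, and $r(0,\theta)=\theta$. So the stated assumptions hold with $D=\{0\}$ and $\ell=1_{\{0\}}$.

On the event $\{\tau=n\}$ the observed path is fixed and ends at $0$. A predictor takes a single value $v_n$ there. For $n=i^\nu$,

$$nR_n(\theta)\ge c\,(1-\theta)\,i^{\nu(1-\alpha)-1}(v_n-\theta)^2.$$

Along a subsequence of these times, $v_n$ converges to some $v\in[-\infty,\infty]$. The right side then tends to infinity for every $\theta\ne v$. ∎
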